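\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem*{informal}{Theorem (Informal)}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tsep}{t_{\mathrm{sep}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Price of Dependent Data for Every Learning Problem\\ using Batch-to-Batch Conversion}
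\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much Markov data is needed to solve an arbitrary learning problem with a bounded loss. Suppose that some proper batch learner has expected excess risk at most $\eps$ on $m$ i.i.d.\ samples from any distribution. We show that the same learner, called once on a random subsample, has excess risk at most $2\eps$ on $O(m\tau)$ steps of any reversible Markov chain with mixing time $\tau$. There is no logarithmic factor and no additive mixing term, and the factor $\tau$ is necessary for every problem. We assume neither uniform convergence, nor stability, nor the existence of an online learner. For the much larger class of mixing processes considered by Chatterjee, Mukherjee and Sethi (2024), we obtain excess risk $2\eps+9\beta(\tau)$ from $O(m\tau)$ observations, and show that this trade-off is optimal in the worst case. The latter result rests on a new generalization bound for arbitrary batch learners. Its KL term decays at the fast rate without a Bernstein condition, and its remainder is the optimal i.i.d.\ excess risk of the problem.
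\end{abstract}

\section{Introduction}
A learning problem consists of an instance space $\cZ$, a hypothesis space $\cH$ and a bounded loss. A \emph{batch learner} receives a training set and returns a possibly random element of $\cH$. Its \emph{generalization error} is the gap between its test loss and its training loss. Its \emph{excess risk} is the gap between its test loss and the best test loss in $\cH$.

Most guarantees on these quantities are first proved for i.i.d.\ data and then extended to dependent data one proof technique at a time. This has been done for uniform convergence \cite{yu,mr08} and for algorithmic stability \cite{mr10,fu}. Chatterjee, Mukherjee and Sethi \cite{cms} and Ab\'el\`es, Clerico and Neu \cite{acn} did it for the Online-to-Batch framework of \cite{ccg,ln}. In particular, \cite{cms} places no stability assumption on the batch learner. It asks instead for an auxiliary online learner that is stable and has small regret, and it recovers the i.i.d.\ bound up to terms governed by the mixing rate.

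Each such extension applies only when the i.i.d.\ guarantee has a proof of the corresponding kind. However, there are learnable problems without uniform convergence \cite{ssss}, and learnable problems, such as thresholds on the line, without any no-regret learner. Even when a technique applies, it need not give the optimal rate. This raises the question of whether the conclusion of \cite{cms} holds with no auxiliary object at all: \emph{does the mere existence of a good learner for i.i.d.\ data yield an equally good learner for dependent data, and at what price?}

\subsection{Main Results}
We answer this question with reductions whose only input is a batch learner. We call them \emph{Batch-to-Batch conversions}. An \emph{$(m,\eps)$-learner} is a batch learner whose expected excess risk on $m$ i.i.d.\ samples is at most $\eps$ under every distribution. Our main result identifies the price of Markov dependence, problem by problem.

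\begin{informal}
Any $(m,\eps)$-learner, called once on a random subsample of $O(m\tau)$ steps of a reversible Markov chain with mixing time $\tau$, has expected excess risk at most $2\eps$. Conversely, for every problem, accuracy $\eps$ from $n$ steps of all such chains implies accuracy $2\eps$ from $O(\lceil n/\tau\rceil)$ i.i.d.\ samples.
\end{informal}

The chain may be hidden and may start anywhere. Reversibility can be replaced by the condition that the time reversal also mixes within $\tau$ steps. The same conversion handles data with an \emph{unknown} dependency graph of bounded degree. See Theorems~\ref{th:markov} and~\ref{th:cluster}.

Our second result concerns the mixing coefficient $\beta$ of \cite{ad,cms}. It constrains only the law of a single future observation given the past, and it does not require stationarity.

\begin{informal}
For every lag $\tau$, any $(m,\eps)$-learner can be converted into a learner with expected excess risk at most $2\eps+9\beta(\tau)$ on $O(m\tau)$ observations. This trade-off is optimal up to constants in the worst case.
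\end{informal}

For comparison, the standard black-box argument thins the data until the entire subsample is nearly i.i.d., and gives $\eps+m\beta(\tau)$. The table shows the resulting sample sizes for excess risk $O(\eps)$.

\begin{center}
\begin{tabular}{lll}
\hline
Source & Thinning & This work (tight)\\
\hline
Reversible chain, mixing time $\tau$ & $m\tau\log(m/\eps)$ & $m\tau$\\
$\beta(t)\le e^{-t/\tau}$ & $m\tau\log(m/\eps)$ & $m\tau\log(1/\eps)$\\
$\beta(t)\le t^{-a}$ & $m^{1+1/a}\,\eps^{-1/a}$ & $m\,\eps^{-1/a}$\\
\hline
\end{tabular}
\end{center}

The second conversion relies on a generalization bound that holds for every batch learner (Theorem~\ref{th:gen}). One consequence is the following.

\begin{informal}
Let $P_1$ be a prior on $\cH$, and let $\eps$ be the optimal excess risk achievable from $cn/\tau$ i.i.d.\ samples, for an absolute constant $c>0$. If a batch learner outputs the distribution $P$ on $n$ mixing observations, then its expected excess risk is
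\[
O\Big(\E[\text{training suboptimality of }P]+\eps+\frac{\tau\,(1+\E\,\KL{P}{P_1})}{n}+\beta(\tau)\Big).
\]
\end{informal}

\subsection{Overview of Proof Techniques}
A sample drawn with replacement from the training set is exactly i.i.d.\ from the empirical distribution, however the training set was generated. An $(m,\eps)$-learner run on it therefore has nearly optimal training loss. The difficulty is that the training points it saw, and those correlated with them, are not valid test points. They form a fraction of about $m\tau/n$ of the data. Bounding their contribution by their number would force $n\ge m\tau/\eps$.

We instead show that learnability limits how far \emph{any} hypothesis can overfit below the optimal risk (Lemma~\ref{lem:dirichlet}). The proof runs the learner on a distribution with Dirichlet weights, and couples these weights with the sample in two different ways. The resulting bound tolerates sample weights with exponential tails. These are precisely the tails of the regeneration lengths of a Markov chain, which is why no logarithm appears.

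Under the weak mixing condition of \cite{cms}, a few later observations may jointly determine an earlier one. Unseen training points then cease to be test points. We handle this by using the batch learner only to build a prior, and then running Exponentially Weighted Averages (EWA) on later data with a constant learning rate. Stability of EWA is again the key, now in a multiplicative form: a small update changes every variance by a bounded factor. This lets us replace many small updates by a few larger ones, whose total effect is controlled by Lemma~\ref{lem:dirichlet}.

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation and collects tools. Section~\ref{sec:markov} treats Markov chains and dependency graphs. Section~\ref{sec:gen} proves the generalization bound for mixing processes. Section~\ref{sec:app} applies it to obtain the second conversion, and proves the matching lower bound. Section~\ref{sec:disc} lists limitations and open questions.

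\section{Related Works}\label{sec:related}
Bounds for dependent data have been derived from blocking and complexity measures \cite{yu,mr08}, from stability \cite{mr10,fu}, from colorings of a dependency graph \cite{rss}, and from regret \cite{ad,cms,acn}. Sharp rates are known for particular problems. Examples are regression with the square loss under mixing \cite{ztpm} and VC classes under Dobrushin's condition \cite{dddj,clw}. All of these results use some structure of the class, the loss or the algorithm. Our conversions use only an i.i.d.\ guarantee at a single sample size.

PAC-Bayes bounds with a fast KL term ordinarily need a Bernstein or central condition \cite{catoni,verven}, or a strongly convex loss \cite{hrw}. Theorem~\ref{th:gen} needs none of these. Its proof uses Lindeberg's replacement method for free energies, in the spirit of \cite{ch,lindeberg}.

\subsection{Closest Reductions}
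Running a learner on a sample from the empirical distribution is an idea of Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{ssss}. Their converse lemma shows that an $(m,\eps)$-learner forces the minimal training loss on $N$ i.i.d.\ points to be within $O(\eps+m^2/N+N^{-1/2})$ of the optimal risk. Lemma~\ref{lem:dirichlet} is a weighted version of this statement for the bias, with $N=O(m)$ and no remainder. Its weights are those of the Bayesian bootstrap \cite{rubin}. The factor $1/\eps$ lost by the naive subsampling argument also appears in reductions between agnostic PAC and transductive learning \cite{dky}.

Blanc and Valiant \cite{bv} show that subsampling neutralizes adaptive corruptions in any statistical task. A thinned mixing process can be viewed as a corrupted i.i.d.\ sample, so their theorem applies here. It requires order $m^4\log^2|\cZ|/\eps^4$ thinned observations. For learning problems, Theorem~\ref{th:ewa} needs $O(m)$, on an arbitrary domain.

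\section{Notation and Preliminaries}\label{sec:prelim}
We write $\inner{P}{g}=\int g\,dP$ and $[k]=\{1,\dots,k\}$. Logarithms are natural. We have not optimized any constants.

\subsection{Information-theoretic Inequalities}
The first lemma is the Donsker--Varadhan formula; see \cite[Chapter~4]{blm}.

\begin{lem}\label{lem:dv}
For bounded $g$ and distributions $P,Q$, we have $\inner{P}{g}\le\KL{P}{Q}+\log\inner{Q}{e^g}$, with equality when $dP\propto e^g\,dQ$.
\end{lem}

\begin{lem}[Multiplicative stability of EWA]\label{lem:tilt}
If $|g|\le s$, then
\[
\tfrac12e^{-2s}\,\Var_Q(g)\le\log\inner{Q}{e^g}-\inner{Q}{g}\le\tfrac12e^{2s}\,\Var_Q(g).
\]
\end{lem}
\begin{proof}
For $u\in[0,1]$ let $dQ_u\propto e^{ug}dQ$, so that $e^{-2s}\le dQ_u/dQ\le e^{2s}$. Since $\Var_{Q_u}(g)=\min_a\inner{Q_u}{(g-a)^2}$, this variance is within a factor $e^{2s}$ of $\Var_Q(g)$. It is also the second derivative of $u\mapsto\log\inner{Q}{e^{ug}}$. Apply Taylor's theorem.
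\end{proof}

\subsection{Probability Theory}
We use the Azuma--Hoeffding and bounded differences inequalities in the following form \cite{blm}.

\begin{lem}\label{lem:mgf}
Let $U$ be a sum of $k$ martingale differences, each with conditional range at most $1$. Then $\E e^{sU}\le e^{s^2k/8}$ for all $s$. This holds in particular if $U$ is a centered function of $k$ independent variables that changes by at most $1$ when one of them changes.
\end{lem}

\begin{lem}[Sequential coupling]\label{lem:couple}
Let $X_1,\dots,X_k$ take values in a standard Borel space, and let $\delta_i$ be the total variation distance between $\cD$ and the law of $X_i$ given $X_{<i}$. There is a coupling with $Y_1,\dots,Y_k$ such that, given $(X_{<i},Y_{<i})$, the variable $Y_i$ has law $\cD$ and $X_i\ne Y_i$ has probability $\delta_i$.
\end{lem}
\begin{proof}
Given $(X_{<i},Y_{<i})$, draw $(X_i,Y_i)$ from a maximal coupling of the law of $X_i$ given $X_{<i}$ with $\cD$.
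\end{proof}

In this coupling, $Y_i,\dots,Y_k$ are i.i.d.\ and independent of $(X_{<i},Y_{<i})$.

\subsection{Mixing Processes}
Let $\mathcal P^{s}_{[t]}$ be the law of $Z_s$ given $Z_1,\dots,Z_t$.

\begin{defn}[Mixing coefficients]
The coefficients of $(Z_t)_{t\ge1}$ relative to a distribution $\cD$ are
\[
\beta(\tau)=\sup_{t\ge1}\E\,\dtv\big(\mathcal P^{t+\tau}_{[t]},\cD\big),\qquad
\phi(\tau)=\sup_{t\ge1}\operatorname*{ess\,sup}\dtv\big(\mathcal P^{t+\tau}_{[t]},\cD\big).
\]
\end{defn}

These are the coefficients of \cite{ad,cms} without their factor of $2$.

\begin{defn}[Markov source]
Let $(V_t)$ be a Markov chain on a standard Borel space, with kernel $M$, stationary law $\pi$ and any initial law. A \emph{Markov source} is a process $Z_t=f(V_t)$, and its target $\cD$ is the image of $\pi$ under $f$. Its \emph{separation time} $\tsep$ is the least $t$ such that $M^t(v,\cdot)\ge\pi/2$ for all $v$.
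\end{defn}

Let $d(t)=\sup_v\dtv(M^t(v,\cdot),\pi)$ and $\tmix=\min\{t:d(t)\le1/4\}$. The following comparison is classical \cite{lp}.

\begin{lem}\label{lem:sep}
If an irreducible chain on a countable space and its time reversal $\hat M$ both have mixing time at most $\tau$, then $\tsep\le4\tau$. In particular, $\tsep\le4\tmix$ for reversible chains.
\end{lem}
\begin{proof}
Take $t=2\tau$. Since $d(2\tau)\le2d(\tau)^2$, both $M^t(u,\cdot)$ and $\hat M^t(v,\cdot)$ are within $1/8$ of $\pi$. By Cauchy--Schwarz,
\[
\frac{M^{2t}(u,v)}{\pi(v)}=\sum_y\frac{M^t(u,y)\hat M^t(v,y)}{\pi(y)}
\ge\Big(\sum_y\min\{M^t(u,y),\hat M^t(v,y)\}\Big)^2\ge\frac9{16}.\qedhere
\]
\end{proof}

\subsection{Problem Setup}
\begin{assumption}
The space $\cZ$ is standard Borel and $\cH$ is a separable metric space. The loss $\ell:\cH\times\cZ\to[0,1]$ is measurable, and continuous in its first argument.
\end{assumption}

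The topology serves only to make suprema over $\cH$ measurable. The assumption covers every countable class and, after rescaling, the Lipschitz losses of \cite{cms}.

For a distribution $P$ on $\cH$ put $\ell(P,z)=\inner{P}{\ell(\cdot,z)}$, and identify $h$ with the point mass at $h$. For a distribution $\mu$ on $\cZ$ put
\[
L_\mu(P)=\E_{Z\sim\mu}\,\ell(P,Z),\qquad L^*_\mu=\inf_{h\in\cH}L_\mu(h),\qquad\exc_\mu(P)=L_\mu(P)-L^*_\mu\ge0.
\]
A tuple $S$ in a subscript stands for its empirical distribution. The generalization error is $\gen(P,S)=L_\cD(P)-L_S(P)$.

\begin{defn}
An \emph{$(m,\eps)$-learner} is a Markov kernel $A$ from $\cZ^m$ to $\cH$, with $m\ge1$, such that $\E_{S\sim\mu^m}\,\exc_\mu(A(S))\le\eps$ for every $\mu$.
\end{defn}

Thus learners are proper and may be randomized. We take $A$ to be symmetric in its arguments. This loses nothing, since shuffling an i.i.d.\ input does not change the law of the output.

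\subsection{The Optimism Functional}
Fix $\cD$, and let $c(h,z)=L_\cD(h)-\ell(h,z)$. Up to sign, this is the cost in the generalization game of \cite{ln,cms}. For a finite vector $a\ge0$ and i.i.d.\ $Y_i\sim\cD$, define
\[
J(a)=\E\sup_{h\in\cH}\Big\{\sum_ia_i\,c(h,Y_i)-\exc_\cD(h)\Big\}.
\]
For any random $P$, however it depends on the $Y_i$, the definition gives
\begin{equation}\label{eq:useJ}
\E\sum_ia_i\,c(P,Y_i)\le\E\,\exc_\cD(P)+J(a).
\end{equation}
If $\sum_ia_i=1$, then $J(a)=L_\cD^*-\E\inf_h\sum_ia_i\ell(h,Y_i)$. For $N$ equal weights we obtain the \emph{optimism}
\[
\Delta(N)=L^*_\cD-\E_{S\sim\cD^N}L^*_S\in[0,1].
\]

\begin{lem}\label{lem:J}
The function $J$ is convex, symmetric and nondecreasing in each coordinate. It is unchanged by appending zeros, and $J(0)=0$. Consequently, $J\ge0$, $J(ta)\ge tJ(a)$ for $t\ge1$, and $\Delta$ is nonincreasing.
\end{lem}
\begin{proof}
Only the two monotonicity claims need an argument. Since $\E\,c(h,Y_i)=0$, Jensen's inequality in $Y_i$ shows that the convex function $a_i\mapsto J(a)$ is smallest at $a_i=0$. Hence it is nondecreasing. For $K\ge N$, the uniform vector on $K$ coordinates is an average of uniform vectors on $N$ of them, so $\Delta(K)\le\Delta(N)$.
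\end{proof}

\section{Learning from Markov Chains and Dependency Graphs}\label{sec:markov}
Let $m(\eps)$ be the least $m$ for which an $(m,\eps)$-learner exists. Let $n_\tau(\eps)$ be the least $n$ for which some learner has expected excess risk at most $\eps$ on $n$ observations of every Markov source with $\tsep\le\tau$.

\begin{theorem}[The price of Markov dependence]\label{th:markov}
For every learning problem, every $\eps>0$ and every integer $\tau\ge1$,
\[
\tfrac12\,\tau\,\big(m(2\eps)-1\big)\;\le\;n_\tau(\eps)\;\le\;4\cdot10^5\,\tau\,m(\eps/2).
\]
The upper bound is attained by one call to the i.i.d.\ learner. The lower bound holds already for stationary, reversible, fully observed chains with $\tmix\le2\tau$.
\end{theorem}

We derive the upper bound from a statement in which time plays no role.

\begin{defn}[Clustered data]\label{def:cluster}
A tuple $X=(X_1,\dots,X_k)$ is \emph{$\Gamma$-clustered} if there is a random partition $\Pi$ of $[k]$ with the following properties.
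\begin{enumerate}
\item[(i)] Given $\Pi$, the restrictions of $X$ to distinct cells are independent, and each $X_i$ has law $\cD$.
\item[(ii)] Fix any indices $i_1,i_2,\dots$. Let $s_j$ be the size of the cell of $i_j$, or $0$ if this cell contains one of $i_1,\dots,i_{j-1}$. Then $\Pr\big(s_j>\Gamma(1+u)\mid s_1,\dots,s_{j-1}\big)\le e^{-u}$ for all $j$ and all $u\ge0$.
\end{enumerate}
\end{defn}

A \emph{dependency graph} for $X$ is a graph on $[k]$ such that disjoint index sets with no edge between them carry independent subtuples.

\begin{theorem}[Conversion by subsampling]\label{th:cluster}
Let $A$ be an $(m,\eps)$-learner, let $\Gamma\ge1$ be an integer, and let $k\ge6\cdot10^4\,\Gamma m$. Suppose that $X=(X_1,\dots,X_k)$ is $\Gamma$-clustered, or that it has marginals $\cD$ and a dependency graph with all degrees less than $\Gamma$. Draw $I_1,\dots,I_m$ independently and uniformly from $[k]$, and let $P=A(X_{I_1},\dots,X_{I_m})$. Then
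\[
\E\,\gen(P,X)\le0.8\,\eps\qquad\text{and}\qquad\E\,\exc_\cD(P)\le1.8\,\eps.
\]
\end{theorem}

The conversion does not use the partition or the graph. Its analysis needs two consequences of learnability. The first is the main one.

\begin{lem}[Learnability bounds optimism]\label{lem:dirichlet}
Suppose that an $(m,\eps)$-learner $A$ exists. Let $N=4000m$, and let $w$ be uniform on the probability simplex in $\mathbb R^N$. Then, for every $\cD$,
\[
\Delta(N)\le\E J(w)\le2\eps.
\]
\end{lem}
\begin{proof}
The first inequality is Jensen's. For the second, draw $I_1,\dots,I_m\in[N]$ i.i.d.\ from $w$, and let $\nu_i$ count the occurrences of $i$. By Dirichlet--multinomial conjugacy, $\nu$ is uniform on the nonnegative integer vectors with sum $m$, and $\E[w_i\mid I]=(1+\nu_i)/(N+m)$. We prove that
\begin{equation}\label{eq:sandwich}
2\,\E J(2\nu/N)\le\E J(w)\le\eps+\E J(2\nu/N).
\end{equation}
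Together these give $\E J(w)\le\eps+\frac12\E J(w)$, as required.

\emph{The upper bound.} Let $Y_1,\dots,Y_N$ be i.i.d.\ from $\cD$ and independent of $(w,I)$. Let $\mu$ put weight $w_i$ on $Y_i$, and let $P=A(Y_{I_1},\dots,Y_{I_m})$. Given $(w,Y)$, the input of $A$ is i.i.d.\ from $\mu$. Hence
\[
\E L_\mu(P)\le\E L^*_\mu+\eps=L^*_\cD-\E J(w)+\eps.
\]
On the other hand,
\[
\E[L_\mu(P)\mid I,Y]=L_\cD(P)-\sum_i\frac{1+\nu_i}{N+m}\,c(P,Y_i).
\]
Given $I$, a term with $\nu_i=0$ has mean zero, because $Y_i$ is then independent of $P$. Every other term has a coefficient of at most $2\nu_i/N$. By \eqref{eq:useJ} and monotonicity, $\E L_\mu(P)\ge L^*_\cD-\E J(2\nu/N)$. Comparing the two estimates proves the upper bound.

\emph{The lower bound.} We couple $w$ and $\nu$ in a different way. Write $w=W/\sum_iW_i$ with i.i.d.\ standard exponentials $W_i$. Put $b_i=\lfloor W_i/6\rfloor$, $r_i=W_i-6b_i$ and $K=\sum_ib_i$. The $b_i$ are i.i.d.\ geometric and independent of $r$. So, given $(K,r)$, the vector $b$ is uniform on the nonnegative integer vectors with sum $K$.

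The event $G=\{K\ge m,\ \sum_iW_i\le1.2N\}$ is determined by $(K,r)$. The variable $K$ dominates a binomial variable with mean $Ne^{-6}>9m$. Two applications of Chebyshev's inequality give $\Pr(G^c)\le9/64+25/N<0.2$.

On $G$, view $b$ as $K$ balls in $N$ boxes, keep $m$ of the balls uniformly at random, and let $\nu$ be the resulting counts. Given $(K,r)$, the vector $b$ has the law of the counts of $K$ Dirichlet--multinomial draws. These draws are exchangeable, so $\nu$ has the law of the counts of $m$ draws, as before. Moreover, $w\ge6\nu/(1.2N)=5\nu/N$ on $G$. By Lemma~\ref{lem:J},
\[
\E J(w)\ge0.8\,\E J(5\nu/N)\ge2\,\E J(2\nu/N).\qedhere
\]
\end{proof}

The second lemma is crude. It lets us absorb exponentially rare events without an additive error.

\begin{lem}\label{lem:crude}
If $A$ is an $(m,\eps)$-learner, then $\exc_\mu(A(T))\le4\cdot9^m\eps$ for every $T\in\cZ^m$ and every $\mu$.
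\end{lem}
\begin{proof}
Let $\hat\mu$ be the empirical distribution of $T$, let $P=A(T)$, and let $Q=\E_{S\sim\mu^m}A(S)$. Put $\mu_1=(2\mu+\hat\mu)/3$ and $\mu_2=(\mu+2\hat\mu)/3$.

A sample from $\mu_1^m$ is a rearrangement of $T$ with probability at least $3^{-m}m!/m^m\ge9^{-m}$. Since excess risks are nonnegative, $\exc_{\mu_1}(P)\le9^m\eps$. Likewise, $\mu_2^m\ge3^{-m}\mu^m$ gives $\exc_{\mu_2}(Q)\le9^m\eps$. As $\mu=2\mu_1-\mu_2$,
\[
L_\mu(P)-L_\mu(Q)=2\big(L_{\mu_1}(P)-L_{\mu_1}(Q)\big)+\big(L_{\mu_2}(Q)-L_{\mu_2}(P)\big)\le3\cdot9^m\eps.
\]
Finally, $\exc_\mu(Q)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cluster}]
Put $N=4000m$, so that $k\ge15\Gamma N$. Let
\[
x=\E\,\exc_\cD(P),\qquad g=\E\,\gen(P,X)=\frac1k\sum_{i=1}^k\E\,c(P,X_i).
\]
Given $X$, the input of $A$ is i.i.d.\ from the empirical distribution of $X$. Hence $\E L_X(P)\le\E L_X^*+\eps\le L^*_\cD+\eps$, that is, $x\le\eps+g$. It therefore suffices to prove
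\begin{equation}\label{eq:self}
g\le\frac{x+2\eps}5+\frac\eps{100},
\end{equation}
since the two inequalities give $g\le0.8\eps$ and $x\le1.8\eps$.

\emph{Dependency graphs.} Condition on $I$. Let $V$ consist of the sampled indices and their neighbors, so that $|V|\le\Gamma m$. For $i\notin V$, the point $X_i$ is independent of $P$, and $c(P,X_i)$ has mean zero. Color $V$ properly with $\Gamma$ colors, and cut the color classes into at most $2\Gamma$ pieces in total, each of size at most $m$. The points in one piece are i.i.d.\ from $\cD$. Apply \eqref{eq:useJ} to a piece with all weights equal to $1/N$. The corresponding value of $J$ is at most $\Delta(N)\le2\eps$. Summing over the pieces and averaging over $I$ gives $kg\le2\Gamma N(x+2\eps)$, which implies \eqref{eq:self}.

\emph{Clustered data.} Let $s=(s_1,\dots,s_m)$ be the sizes of Definition~\ref{def:cluster} for the indices $I_1,\dots,I_m$. By property (ii) and successive quantile couplings, there are i.i.d.\ standard exponentials $W_1,\dots,W_N$ with $s_j\le\Gamma(1+W_j)$ for $j\le m$. They can be built from $(I,s)$ and independent randomness. Hence property (i) still holds given $\cG=\sigma(\Pi,I,W)$.

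Condition on $\cG$. A cell containing no sampled index is independent of $P$, so it contributes zero to the mean of $\sum_ic(P,X_i)$. For each $j$ with $s_j>0$, choose an index $K_j$ uniformly from the cell of $I_j$, using fresh randomness. This cell contributes the mean of $s_j\,c(P,X_{K_j})$. The points $X_{K_j}$ lie in distinct cells, so they are i.i.d.\ from $\cD$. With $B=3\Gamma N\le k/5$, inequality \eqref{eq:useJ} gives
\begin{equation}\label{eq:good}
\E[\gen(P,X)\mid\cG]\le\frac15\Big(\E[\exc_\cD(P)\mid\cG]+J(s/B)\Big).
\end{equation}

Let $G=\{\sum_{j\le N}W_j\le2N\}$ and $w=W/\sum_jW_j$. On $G$,
\[
\frac{s_j}B\le\frac{1+W_j}{3N}\le\frac13\cdot\frac1N+\frac23\,w_j.
\]
Monotonicity and convexity give $J(s/B)\le\frac13\Delta(N)+\frac23J(w)$ on $G$. By \eqref{eq:good} and Lemma~\ref{lem:dirichlet}, the event $G$ contributes at most $(x+2\eps)/5$ to $g$.

To treat $G^c$, fix any tuple $T_0$ and let $P_0=A(T_0)$. Lemma~\ref{lem:crude} gives
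\[
L_\cD(P)\le L_\cD(P_0)+4\cdot9^m\eps,\qquad L_X(P)\ge L_X(P_0)-4\cdot9^m\eps.
\]
Since $\E[L_X(P_0)\mid\cG]=L_\cD(P_0)$, we get $\E[\gen(P,X)\mid\cG]\le8\cdot9^m\eps$. A Chernoff bound gives $\Pr(G^c)\le(2/e)^N\le e^{-1200m}$. So $G^c$ contributes less than $\eps/100$, and \eqref{eq:self} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:markov}]
\emph{Upper bound.} We show that an $(m,\eps)$-learner yields excess risk at most $2\eps$ from $4\cdot10^5m\tau$ observations. Let $k=3\cdot10^5m$. Apply the conversion of Theorem~\ref{th:cluster} to $X_i=Z_{(10m+i)\tau}$, $i\in[k]$.

Since $\tau\ge\tsep$, we can write $M^\tau=\frac12\pi+\frac12M'$, where $M'$ is a kernel with $\pi M'=\pi$. Generate each step of the thinned chain $(V_{i\tau})_{i\ge1}$ by tossing a fair coin. On heads, draw a fresh state from $\pi$. On tails, move according to $M'$.

Suppose first that one of the first $10m$ coins is heads. Then the state underlying $X_1$ has law $\pi$ and is independent of the later coins. Cut $[k]$ into intervals at the later heads. This partition satisfies property (i).

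For property (ii), find the cell of $i_j$ by revealing coins outwards from $i_j$, until a head or an endpoint is met on each side. Given all previously revealed coins, $s_j$ is stochastically at most $1+R+R'$, where $R,R'$ are independent with $\Pr(R\ge r)=\Pr(R'\ge r)=2^{-r}$ for integers $r\ge0$. Since $\E(3/2)^R=2$,
\[
\Pr\big(1+R+R'>5(1+u)\big)\le4\,(2/3)^{4+5u}\le e^{-u}.
\]
Thus $X$ is $5$-clustered, and the conditional excess risk is at most $1.8\eps$.

The remaining event has probability $2^{-10m}$. By Lemma~\ref{lem:crude}, it adds at most $4(9/1024)^m\eps<0.2\eps$.

\emph{Lower bound.} For any $\cD$, consider the stationary chain on $\cZ$ that redraws its state from $\cD$ with probability $1/\tau$ and otherwise stays put. It is reversible, with $\tsep\le\tau$ and $\tmix\le2\tau$. By Markov's inequality, with probability at least $1/2$ there are fewer than $2n/\tau$ redraws among $n$ observations. Conditioned on this event, the trajectory can be simulated from $\lceil2n/\tau\rceil$ i.i.d.\ samples. The conditioning at most doubles the expected excess risk. Hence $m(2\eps)\le\lceil2n_\tau(\eps)/\tau\rceil$.
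\end{proof}

\section{Generalization Error Bounds for Mixing Processes}\label{sec:gen}
In this section, both the process and the batch learner are arbitrary.

\begin{theorem}[Generalization error]\label{th:gen}
Let $k,\tau,N$ be positive integers with $k\ge4N$, and put $n=k\tau$ and $\lambda=\sqrt{N/k}$. Fix a prior $P_1$ on $\cH$. Let $P$ be the output of any batch learner on $S_n=(Z_1,\dots,Z_n)$, and define
\[
\Psi=4\lambda\big(\exc_\cD(P)+\Delta(N)\big)+\frac{8\,\KL{P}{P_1}}{\lambda k}+\frac1k.
\]
Then $\E\,\gen(P,S_n)\le\E\Psi+\beta(\tau)$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gen(P,S_n)\le\Psi+\phi(\tau)+\sqrt{\frac{2\log(1/\delta)}k}.
\]
\end{theorem}

\begin{remark}
Bounding $\exc_\cD$ and $\Delta$ by $1$ and optimizing $N$ recovers, in expectation, the usual rate $\sqrt{\tau(1+\E\,\KL{P}{P_1})/n}+\beta(\tau)$. At the other extreme, take $k=64N$. We have $\exc_\cD(P)=\gen(P,S_n)+\exc_{S_n}(P)+L^*_{S_n}-L^*_\cD$ and $\E L^*_{S_n}\le L^*_\cD+\beta(\tau)+1/k$. Rearranging the bound gives
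\[
\E\,\exc_\cD(P)\le2\,\E\,\exc_{S_n}(P)+\Delta(N)+\frac{128\,\E\,\KL{P}{P_1}+4}k+4\beta(\tau).
\]
By Lemmas~\ref{lem:J} and~\ref{lem:dirichlet}, $\Delta(N)\le2\eps$ whenever an $(m,\eps)$-learner with $4000m\le N$ exists. This is the third informal theorem.
\end{remark}

The proof rests on the following comparison.

\begin{lem}[Free energy comparison]\label{lem:free}
Let $k\ge4N$, $\lambda=\sqrt{N/k}$ and $\eta=\lambda/8$. For i.i.d.\ $Y_1,\dots,Y_k\sim\cD$, define
\[
F=\log\int\exp\Big(\eta\sum_{i=1}^kc(h,Y_i)-\frac N2\,\exc_\cD(h)\Big)\,dP_1(h).
\]
Then $\E F\le N\Delta(N)/2$.
\end{lem}
\begin{proof}
Let $p=N/k\le1/4$, and let $\xi_1,\dots,\xi_k$ be independent Bernoulli$(p)$ variables, independent of $Y$. Define two random functions on $\cH$:
\[
g_i=\eta\,c(\cdot,Y_i)-\frac p4\,\exc_\cD,\qquad
g_i'=\frac{\xi_i}4\big(c(\cdot,Y_i)-\exc_\cD\big)=\frac{\xi_i}4\big(L^*_\cD-\ell(\cdot,Y_i)\big).
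\]
Then $|g_i|\le1/8$ and $|g_i'|\le1/4$. The exponent in $F$ equals $\sum_ig_i-\frac N4\exc_\cD$.

Fix a distribution $Q$ on $\cH$. Put $v=\E\,\Var_Q(c(\cdot,Y_i))$ and $v'=\Var_Q(\exc_\cD)$. Since $\E\,c(h,Y_i)=0$ for each $h$, we have $\E\inner Q{g_i}=\E\inner Q{g_i'}$. For the same reason, the $Q$-covariance of $c(\cdot,Y_i)$ and $\exc_\cD$ has mean zero. Therefore
\[
\E\,\Var_Q(g_i)=\frac p{64}v+\frac{p^2}{16}v'\le\frac p{64}(v+v'),\qquad
\E\,\Var_Q(g_i')=\frac p{16}(v+v').
\]
As $e^{1/4}/64<e^{-1/2}/16$, Lemma~\ref{lem:tilt} yields
\begin{equation}\label{eq:swap}
\E\log\inner Q{e^{g_i}}\le\E\log\inner Q{e^{g_i'}}.
\end{equation}

Now replace $g_i$ by $g_i'$ in the exponent, one index at a time. At step $i$, let $Q$ be $P_1$ tilted by all the other terms of the current exponent. This $Q$ is independent of $(Y_i,\xi_i)$. By \eqref{eq:swap}, no step decreases the expected log-integral.

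Next, add $\frac14\sum_{j\le N}c(\cdot,Y_j')$ to the exponent, with fresh i.i.d.\ $Y_j'\sim\cD$. This term has mean zero and the log-integral is convex in the exponent, so again the expectation does not decrease.

The exponent is now the sum of $\frac14(L^*_\cD-\ell(h,y))$ over $K=N+\sum_i\xi_i$ points $y$, which are i.i.d.\ from $\cD$ given $\xi$. Bounding the integrand by its supremum gives
\[
\E F\le\tfrac14\,\E[K\Delta(K)]\le\tfrac14\,\E[K]\,\Delta(N)=\tfrac N2\,\Delta(N).\qedhere
\]
\end{proof}

By Lemma~\ref{lem:dv}, the following holds for all $P$ simultaneously:
\begin{equation}\label{eq:path}
\frac1k\sum_{i=1}^kc(P,Y_i)\le4\lambda\,\exc_\cD(P)+\frac{8\,\KL P{P_1}}{\lambda k}+\frac F{\eta k}.
\end{equation}
Taking expectations, every random $P$ satisfies
\begin{equation}\label{eq:iid}
\E\sum_{i=1}^kc(P,Y_i)\le4\sqrt{Nk}\,\big(\E\,\exc_\cD(P)+\Delta(N)\big)+8\sqrt{k/N}\;\E\,\KL P{P_1}.
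\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
For $j\in[\tau]$, apply Lemma~\ref{lem:couple} to the subsequence $Z_j,Z_{j+\tau},\dots,Z_{j+(k-1)\tau}$. Realize the $\tau$ couplings on one space by making them conditionally independent given $S_n$. Let $B_j$ be the number of mismatches in coupling $j$, and let $F_j$ be the variable of Lemma~\ref{lem:free} for its i.i.d.\ sequence.

By convexity of total variation, the distances $\delta_{j,i}$ of Lemma~\ref{lem:couple} satisfy $\E\delta_{j,i}\le\beta(\tau)$ and $\delta_{j,i}\le\phi(\tau)$ for $i\ge2$. Each mismatch changes one term $c(P,\cdot)$ by at most $1$. Averaging \eqref{eq:path} over $j$, and using $\E F_j/(\eta k)\le4\lambda\Delta(N)$, we obtain
\[
\gen(P,S_n)\le\Psi+\frac1n\sum_{j=1}^\tau\sum_{i=2}^k\delta_{j,i}+\frac1n\sum_{j=1}^\tau(U_j+U_j'),
\]
where $U_j=(F_j-\E F_j)/\eta$ and $U_j'=B_j-\sum_{i=1}^k\delta_{j,i}$. These variables have mean zero, which proves the first claim.

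Lemma~\ref{lem:mgf} applies to each $U_j$ by bounded differences, and to each $U_j'$ as a martingale. The last term in the display, call it $U$, is the average of the $2\tau$ variables $2U_j/k$ and $2U_j'/k$. By convexity of the exponential, $\E e^{sU}\le e^{s^2/(2k)}$. Hence $\Pr(U>y)\le e^{-ky^2/2}$, which proves the second claim.
\end{proof}

\section{Applications: Learning from Mixing Processes via EWA}\label{sec:app}
Let $A$ be an $(m,\eps)$-learner. Put $N=4000m$, $k=10^4N$ and $X_i=Z_{1+i\tau}$ for $i\in[2k]$. The second conversion has three steps.
\begin{enumerate}
\item Draw a pool of indices $I_1,\dots,I_{4m}$ independently and uniformly from $[k]$.
\item For each injection $\sigma:[m]\to[4m]$, let $A_\sigma(X)=A(X_{I_{\sigma(1)}},\dots,X_{I_{\sigma(m)}})$. Let $P_1$ be the average of these distributions.
\item Run EWA from $P_1$ on $X_{k+1},\dots,X_{2k}$ with learning rate $1/800$, and return its last iterate
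\[
d\hat P(h)\propto\exp\Big(-\frac1{800}\sum_{i=k+1}^{2k}\ell(h,X_i)\Big)\,dP_1(h).
\]
\end{enumerate}

\begin{theorem}[Conversion via EWA]\label{th:ewa}
For every process and every $\tau\ge1$, this learner uses at most $10^8m\tau$ observations and satisfies
\[
\E\,\exc_\cD(\hat P)\le2\eps+9\beta(\tau).
\]
\end{theorem}

Write $\beta=\beta(\tau)$. By Lemma~\ref{lem:couple}, couple $X$ with an i.i.d.\ sequence $Y$, independently of $I$, so that $\Pr(X_i\ne Y_i)\le\beta$ for every $i$. We first show that the prior is close to a good comparator. The comparator depends on the coupling, and the learner cannot compute it.

\begin{lem}\label{lem:oracle}
There is a distribution $Q'$ on $\cH$, determined by $I$ and $(X_i,Y_i)_{i\le k}$, such that
\[
\E\,\exc_\cD(Q')\le1.2\eps+6.2\beta\qquad\text{and}\qquad\E\,\KL{Q'}{P_1}\le4m\beta.
\]
\end{lem}
\begin{proof}
Let $C=\{i\le k:X_i=Y_i\}$, and let $b$ be the number of $j\le4m$ with $I_j\notin C$. Then $\E b\le4m\beta$. By Markov's inequality, the event $G=\{b\le2m\}$ satisfies $\Pr(G^c)\le2\beta$.

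Call $\sigma$ \emph{clean} if all the indices $I_{\sigma(j)}$ lie in $C$. In that case $A_\sigma(X)=A_\sigma(Y)$. Let $Q_1$ be the average of $A_\sigma(Y)$ over all $\sigma$. On $G$, let $Q=Q'$ be the average over the clean $\sigma$. On $G^c$, let $Q=Q_1$ and $Q'=P_1$.

On $G$, the reciprocal of the fraction of clean injections is
\[
\prod_{j=0}^{m-1}\Big(1+\frac b{4m-b-j}\Big)\le(1+b/m)^m\le e^b.
\]
So $Q\le e^bQ_1$ and $Q'\le e^bP_1$ in all cases. Both $\KL Q{Q_1}$ and $\KL{Q'}{P_1}$ are therefore at most $b$, which proves the second claim.

\emph{Training loss of $Q$.} Let $S=(Y_1,\dots,Y_k)$ and $T=(Y_i)_{i\in C}$. Condition on $(X,Y)$ and on the set $\{j:I_j\in C\}$. The pool indices that lie in $C$ are then i.i.d.\ uniform on $C$. Thus, on $G$, each clean $\sigma$ gives $A$ an i.i.d.\ sample from the empirical distribution of $T$. The conditional mean of $\exc_T(Q)$ is then at most $\eps$. Also $\sup_h|L_S(h)-L_T(h)|\le1-|C|/k$, and the right side has mean at most $\beta$. Hence
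\[
\E\,\exc_S(Q)\le\eps+2\beta+\Pr(G^c)\le\eps+4\beta.
\]
Put $x=\E\,\exc_\cD(Q)$. Since $\E L_S^*\le L^*_\cD$,
\begin{equation}\label{eq:train}
x\le\eps+4\beta+\frac1k\,\E\sum_{i=1}^kc(Q,Y_i).
\end{equation}

\emph{Generalization error of $Q$.} The pool contains at most $4m\le N$ distinct indices. By \eqref{eq:useJ} with weights $1/N$ and Lemma~\ref{lem:dirichlet}, they contribute at most $N(x+2\eps)$ to the expected sum in \eqref{eq:train}.

For the other indices, condition on $I$ and on the values $Y_{I_j}$. This fixes $Q_1$. The remaining $Y_i$ are i.i.d.\ from $\cD$, and their number lies between $4N$ and $k$. By \eqref{eq:iid} with prior $Q_1$, they contribute at most $400N(x+2\eps)+800\,\E b$.

Since $800\,\E b/k\le0.001\beta$, inequality \eqref{eq:train} becomes
\[
x\le\eps+4.001\beta+0.0401(x+2\eps).
\]
Hence $x\le1.2\eps+4.2\beta$. Finally, $\E\,\exc_\cD(Q')\le x+\Pr(G^c)$.
\end{proof}

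\begin{proof}[Proof of Theorem~\ref{th:ewa}]
Let $S'=(X_i)_{k<i\le2k}$, $S''=(Y_i)_{k<i\le2k}$ and $\hat x=\E\,\exc_\cD(\hat P)$. The tuple $S''$ is i.i.d.\ and independent of $(P_1,Q')$, and $\E\sup_h|L_{S'}(h)-L_{S''}(h)|\le\beta$. By Lemma~\ref{lem:dv}, $\hat P$ minimizes $L_{S'}(P)+\frac{800}k\KL P{P_1}$ over all $P$. Apply \eqref{eq:iid} to $S''$ conditionally on $P_1$, and then use this minimality:
\begin{align*}
\E L_\cD(\hat P)&\le\E\Big[L_{S''}(\hat P)+\tfrac{800}k\KL{\hat P}{P_1}\Big]+0.04(\hat x+2\eps)\\
&\le\E\Big[L_{S'}(Q')+\tfrac{800}k\KL{Q'}{P_1}\Big]+\beta+0.04(\hat x+2\eps)\\
&\le\E L_\cD(Q')+2.001\beta+0.04(\hat x+2\eps).
\end{align*}
By Lemma~\ref{lem:oracle}, $0.96\,\hat x\le1.28\eps+8.201\beta$. Hence $\hat x\le2\eps+9\beta$.
\end{proof}

Theorem~\ref{th:ewa} multiplies the sample size by the first lag at which $\beta$ falls to order $\eps$. A simple example shows that this factor cannot be improved in general.

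\begin{theorem}[Lower bound]\label{th:lower}
Let $K\ge1$, and let $m\ge32K$, $d\ge1$ and $\tau\ge1$ be integers with $\eps:=d/(2m)\le1/(16K)$. There is a problem with an $(m,\eps)$-learner, and a family of stationary processes with $\beta(t)\le16K\eps$ for $t<\tau$ and $\beta(t)=0$ for $t\ge\tau$, for which the following holds. Every learner that uses $n\le m\tau/(16K)$ observations has expected excess risk at least $K\eps$ on some process of the family.
\end{theorem}
\begin{proof}
Let $\cZ=([d]\times\{0,1\})\cup\{\bot\}$ and $\cH=[0,1]^d$. Put $\ell(h,(j,y))=(h_j-y)^2$ and $\ell(h,\bot)=0$. Consider the learner that predicts the mean label in each cell $j$, and $1/2$ in an empty cell. If cell $j$ has mass $p_j$ and receives $N_j$ samples, it contributes at most $p_j\,\E\frac1{2(N_j+1)}\le\frac1{2(m+1)}$ to the excess risk. So this is an $(m,\eps)$-learner.

Let $q=8K\eps$. For $\theta\in\{0,1\}^d$, let $\cD_\theta$ put mass $q/d$ on each $(j,\theta_j)$ and the rest on $\bot$. Cut time into blocks of length $\tau$ with a uniformly random offset. Fill each block with copies of one independent draw from $\cD_\theta$. This process is stationary, and $\beta(t)=0$ for $t\ge\tau$. The total variation distance between two laws is at most the sum of their masses outside $\bot$. Hence $\beta(t)\le2q$ for all $t$.

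The sample meets at most $n/\tau+2\le m/(8K)$ blocks. So a given cell is observed with probability at most $qm/(8Kd)=1/2$. For uniformly random $\theta$, the expected squared error on an unobserved cell is at least $1/4$. Since $L^*_{\cD_\theta}=0$, the excess risk averaged over $\theta$ is at least $q/8=K\eps$.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}
For proper learning with a bounded loss, an i.i.d.\ guarantee is by itself enough to learn from dependent data. For reversible Markov chains the price is the mixing time, for every problem. For general mixing processes, the worst-case price is the lag at which $\beta$ reaches the target accuracy. Neither price depends on the complexity of the problem.

Several questions remain open. For a nonreversible chain whose time reversal mixes slowly, Theorem~\ref{th:ewa} gives $O(m\,\tmix\log(1/\eps))$ observations, and we do not know whether this logarithm is needed. Theorem~\ref{th:lower} does not settle the matter, because its processes have small $\beta$ but not small $\phi$.

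The conversion of Section~\ref{sec:markov} calls the learner once, whereas the prior of Section~\ref{sec:app} is a mixture of exponentially many outputs. It would be interesting to find an efficient conversion under the weak mixing condition. Finally, Lemma~\ref{lem:dirichlet} uses the fact that the learner's outputs belong to the class it competes with. We leave open whether the conversions extend to improper learners.

\end{document}
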